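\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\tl}{{\theta,\lambda}}

\title{An Elementary Proof of Duality for\\ Fair Robust Log Loss Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimizing worst-case logarithmic loss under a group fairness constraint leads to logistic regression with truncated probabilities. Rezaei, Fathony, Memarrast, and Ziebart proved this by applying strong duality four times and then solving a Karush--Kuhn--Tucker (KKT) system. We give a short proof that invokes no minimax, duality, or KKT theorem. One factorization solves the game at each example, the intermediate value theorem provides fairness, and a quadratic penalty provides moment matching. The proof covers demographic parity, equalized opportunity, and equalized odds. It also applies when the data are separable and the dual problem has no minimizer.
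\end{abstract}

\section{Introduction}

Classifiers that inform decisions about people are often required to treat protected groups alike. Common requirements include \emph{demographic parity} \citep{calders}, \emph{equalized opportunity}, and \emph{equalized odds} \citep{hardt}. \citet{rezaei20} impose them on the predictor in a log loss game against an adversary that must reproduce the feature statistics of the training data. Their main result, Theorem~1 of that paper, gives the dual of this game and closed forms for both players.

Existing analyses of such games fall into three groups. \emph{Robust methods without fairness constraints} relate worst-case loss to maximum entropy \citep{topsoe,grunwald,farnia,mazuelas}. \emph{Fair methods without an adversary} minimize cross-entropy against a fixed score, which gives a quadratic relation between that score and its fair version \citep[Proposition~1]{wei}. \emph{Methods with both} include the original paper and its extension to covariate shift \citep{rezaei21}, which relies on the same duality theorems. The original proof is the only one we know. It exchanges optimizations twice by minimax duality and twice by Lagrangian duality. It then introduces three more families of multipliers for the probability simplexes, eliminates them from the stationarity equations, and obtains the truncation from a case analysis of complementary slackness.

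We instead start from a single example, where the closed forms can be checked in a few lines. That check yields one pair of inequalities, from which the theorem follows by calculus, compactness, and linear algebra. No multipliers appear other than those in the statement.

The theorem and its formulas are due to \citet{rezaei20}, and our tools have precedents. Checking a candidate saddle point directly and using a generalized entropy follow \citet{topsoe} and \citet{grunwald}. Moving two thresholds until the group means agree is how \citet{rezaei20} compute their fairness multiplier; here it replaces a duality theorem. Producing multipliers from a quadratic penalty is a classical device \citep{beltrami,mcshane}, familiar in maximum entropy estimation as the dual of $L_2$ regularization \citep{dudik}. Our contribution is the proof that combines these ideas.

\section{Background}

\subsection{Measures of fairness}

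Let $\E$ denote the average over a finite training sample of triples $(\mathbf{x},a,y)$, with protected attribute $a\in\{0,1\}$ and label $y\in\{0,1\}$. We describe the predictor $\mathbb{P}$ and the adversarial approximator $\mathbb{Q}$ by
\[
p=\mathbb{P}(\widehat y=1\mid\mathbf{x},a,y),\qquad q=\mathbb{Q}(\widehat y=1\mid\mathbf{x},a,y).
\]
Both belong to the cube $\Delta$ of $[0,1]$-valued functions on the triples that occur in the sample.

A fairness constraint asks $p$ to have the same mean on two disjoint events $\gamma_1,\gamma_0$, whose empirical frequencies $\pi_1,\pi_0$ are positive. The fair predictors therefore form the set
\[
\Gamma=\{p\in\Delta:f(p)=0\},\qquad f(p)=\E[cp],\qquad
c=\frac{\mathbb{I}(\gamma_1)}{\pi_1}-\frac{\mathbb{I}(\gamma_0)}{\pi_0}.
\]

\begin{definition}\label{def:fair}
\textsc{Demographic Parity} uses $\gamma_j=\{a=j\}$. \textsc{Equalized Opportunity} uses $\gamma_j=\{a=j,\,y=1\}$. \textsc{Equalized Odds} adds to the latter a second constraint with $\gamma_j=\{a=j,\,y=0\}$, so that $c$ has two coordinates with disjoint supports.
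\end{definition}

The constant predictor $\frac12$ is fair in all three senses.

\subsection{Log loss and moment matching}

The expected log loss is $L(p,q)=\E[\ell(p,q)]$, where $\ell(r,q)=-q\log r-(1-q)\log(1-r)$ and $0\log0=0$. For each $q\in[0,1]$, the map $\ell(\cdot,q):[0,1]\to[0,\infty]$ is continuous, and for $0<r<1$,
\begin{equation}\label{eq:deriv}
\partial_r\ell(r,q)=\frac{r-q}{r(1-r)},\qquad
\partial_r^2\ell(r,q)=\frac{q}{r^2}+\frac{1-q}{(1-r)^2}\ge1.
\end{equation}
Given features $\phi(\mathbf{x},y)\in\mathbb{R}^d$, put $\psi=\phi(\mathbf{x},1)-\phi(\mathbf{x},0)$. The approximators that reproduce the empirical mean of $\phi$ form the set
\[
\Xi=\{q\in\Delta:m(q)=0\},\qquad m(q)=\E[(q-y)\psi].
\]
This set contains $q=y$, so it is nonempty.

\section{Formulation and Results}

\subsection{The robust and fair game}

\begin{definition}[\citealp{rezaei20}]
A \textbf{Fair Robust Log-Loss Predictor} is a $p\in\Gamma$ that attains the infimum in
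\[
V=\inf_{p\in\Gamma}\,\sup_{q\in\Xi}L(p,q).
\]
\end{definition}

For $q\in\Delta$, let $H(q)=\min_{p\in\Gamma}L(p,q)$ be the loss of the best fair reply to $q$. The choice $p=\frac12$ shows that $0\le H\le\log2$. Clearly $H\le V$ on $\Xi$. We call $q\in\Xi$ an \emph{optimal approximator} if $H(q)=V$.

\subsection{Parametric form of the two players}

Let $\theta\in\mathbb{R}^d$, and let $\lambda$ have one real coordinate for each fairness constraint. At each example, these multipliers act only through the two numbers $s=\theta^\top\psi$ and $b=\lambda^\top c$. Indeed, the Lagrangian is
\begin{equation}\label{eq:lag}
\Lcal_\tl(p,q)=L(p,q)+\theta^\top m(q)+\lambda^\top f(p)
=\E\big[\ell(p,q)+s(q-y)+bp\big].
\end{equation}
Write $\sigma(s)=1/(1+e^{-s})=e^{\theta^\top\phi(\mathbf{x},1)}/(e^{\theta^\top\phi(\mathbf{x},1)}+e^{\theta^\top\phi(\mathbf{x},0)})$, and define
\begin{equation}\label{eq:form}
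p_\tl=\begin{cases}
\min\{\sigma(s),\,1/b\}&\text{if }b>0,\\
\max\{\sigma(s),\,1+1/b\}&\text{if }b<0,\\
\sigma(s)&\text{if }b=0,
\end{cases}
\qquad q_\tl=p_\tl\big(1+b(1-p_\tl)\big).
\end{equation}
The dual objective is $D(\tl)=\Lcal_\tl(p_\tl,q_\tl)$. Substituting $b=\lambda/\pi_1$ on $\gamma_1$, $b=-\lambda/\pi_0$ on $\gamma_0$, and $b=0$ elsewhere gives exactly the dual objective, the five cases for $\mathbb{P}$, and the three cases for $\mathbb{Q}$ of \citet[Theorem~1]{rezaei20}.

\begin{theorem}\label{thm:main}
The following hold for each criterion in Definition~\ref{def:fair}.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item For all $\theta$ and $\lambda$, the pair $(p_\tl,q_\tl)$ is the unique saddle point of $\Lcal_\tl$ on $\Delta\times\Delta$.
\item For each $\theta$, the maximum $J(\theta)=\max_\lambda D(\tl)$ is attained. All maximizers $\lambda$ give the same predictor $p_\theta=p_\tl$, and this predictor is fair.
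\item An optimal approximator exists, and the game has the dual formulation
\[
V=\inf_\theta\max_\lambda D(\tl).
\]
\item There is a unique Fair Robust Log-Loss Predictor $p^*$, and for every $\theta$,
\[
\E[(p_\theta-p^*)^2]\le2\,(J(\theta)-V).
\]
If $\theta^*$ minimizes $J$, then $p^*=p_{\theta^*}$, and each optimal approximator equals $q_{\theta^*,\lambda^*}$ for some maximizer $\lambda^*$ of $D(\theta^*,\cdot)$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:main}, takes one step for each part. The first step explains the truncation. By Eq.~\eqref{eq:deriv}, a prediction $p\in(0,1)$ can be a best reply in Eq.~\eqref{eq:lag} only to $q=p+bp(1-p)$. Both this number and its complement factor:
\begin{equation}\label{eq:factor}
q=p\,\big(1+b(1-p)\big),\qquad 1-q=(1-p)(1-bp).
\end{equation}
The thresholds in Eq.~\eqref{eq:form} are the zeros of the two factors that contain $b$. Truncation thus keeps $q$ in $[0,1]$, and $q$ equals $0$ or $1$ wherever truncation occurs.

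\subsection{Enforcing the constraints}

As $\lambda$ runs over the real line, the truncation drives the gap between the two group means continuously from $1$ to $-1$. Some $\lambda$ therefore makes the predictor fair. The saddle point at that $\lambda$ shows that $J(\theta)$ is the maximum of $H+\theta^\top m$ over $\Delta$. To match the moments, we maximize $H-\frac k2\|m\|^2$, read $\theta$ from the residual $m$, and let $k$ grow.

\subsection{Existence of optimal parameters}

The original statement has a minimum over $\theta$ where Theorem~\ref{thm:main} has an infimum. Section~\ref{sec:examples} shows that the minimum need not exist. In that case, part~(d) gives $p^*$ as the limit of $p_\theta$ along any minimizing sequence. The next result restores the minimum whenever $p^*$ could be of the form~\eqref{eq:form} at all.

\begin{theorem}\label{thm:attain}
If some $q\in\Xi$ takes all its values in $(0,1)$, then $J$ has a minimizer. In general, $J$ has a minimizer if and only if $p^*$ takes all its values in $(0,1)$.
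\end{theorem}

The first hypothesis is Slater's condition, which is how we read the interior point assumption in step~(c) of the original proof. It holds whenever ordinary logistic regression has a finite maximum likelihood estimate, since the fitted probabilities then lie in $\Xi$. Only the second sentence of Theorem~\ref{thm:attain} uses a duality theorem, that of linear programming, and nothing else depends on it.

\section{Illustrative Examples}\label{sec:examples}

Two examples show that the qualifications in Theorem~\ref{thm:main} are needed. Both use demographic parity, the feature $\phi(x,y)=xy$, and one training example for each $(a,y)\in\{0,1\}^2$.

\paragraph{The infimum need not be attained.}
Let $x=2y-1$. Then $m(q)=-\E|q-y|$, so $\Xi=\{y\}$. The predictor $p=y$ is fair and has zero loss, so $p^*=y$. No $p_\tl$ takes the value $0$ or $1$. By part~(d), $J$ has no minimizer.

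\paragraph{Not every maximizing $\lambda$ gives an optimal approximator.}
Let $x=2a-1$. Then $\frac12\in\Gamma\cap\Xi$, so $V=\log2$. For $|\lambda|\le1$ we have $p_{0,\lambda}=\frac12$ and $D(0,\lambda)=J(0)=\log2$, so each such pair $(0,\lambda)$ solves the dual. However, $q_{0,\lambda}=(1+\lambda x)/2$ has residual $m(q_{0,\lambda})=\lambda/2$, and it lies in $\Xi$ only for $\lambda=0$.

\section{Conclusions and Future Work}

We have derived the duality theorem for fair robust log loss classification from the factorization~\eqref{eq:factor}, the intermediate value theorem, and a quadratic penalty. The argument also bounds the error of the predictor by the suboptimality of $\theta$. It uses binary labels in its first step and the disjoint supports of the fairness constraints in its second. Finding an equally short argument for many labels or overlapping groups is a natural next question.

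{\small
\begin{thebibliography}{99}
\bibitem[Beltrami(1969)]{beltrami} Beltrami, E.~J. 1969. A constructive proof of the Kuhn--Tucker multiplier rule. \emph{J. Math. Anal. Appl.} 26:297--306.
\bibitem[Boyd and Vandenberghe(2004)]{boyd} Boyd, S., and Vandenberghe, L. 2004. \emph{Convex Optimization}. Cambridge University Press.
\bibitem[Calders et~al.(2009)]{calders} Calders, T.; Kamiran, F.; and Pechenizkiy, M. 2009. Building classifiers with independency constraints. In \emph{ICDM Workshops}.
\bibitem[Dud\'ik et~al.(2007)]{dudik} Dud\'ik, M.; Phillips, S.~J.; and Schapire, R.~E. 2007. Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. \emph{JMLR} 8:1217--1260.
\bibitem[Farnia and Tse(2016)]{farnia} Farnia, F., and Tse, D. 2016. A minimax approach to supervised learning. arXiv:1606.02206.
\bibitem[Gr\"unwald and Dawid(2004)]{grunwald} Gr\"unwald, P.~D., and Dawid, A.~P. 2004. Game theory, maximum entropy, minimum discrepancy and robust Bayesian decision theory. \emph{Ann. Statist.} 32:1367--1433.
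\bibitem[Hardt et~al.(2016)]{hardt} Hardt, M.; Price, E.; and Srebro, N. 2016. Equality of opportunity in supervised learning. In \emph{NeurIPS}.
\bibitem[Mazuelas et~al.(2020)]{mazuelas} Mazuelas, S.; Shen, Y.; and P\'erez, A. 2020. Generalized maximum entropy for supervised classification. arXiv:2007.05447.
\bibitem[McShane(1973)]{mcshane} McShane, E.~J. 1973. The Lagrange multiplier rule. \emph{Amer. Math. Monthly} 80:922--925.
\bibitem[Rezaei et~al.(2020)]{rezaei20} Rezaei, A.; Fathony, R.; Memarrast, O.; and Ziebart, B. 2020. Fairness for robust log loss classification. In \emph{AAAI}. arXiv:1903.03910.
\bibitem[Rezaei et~al.(2021)]{rezaei21} Rezaei, A.; Liu, A.; Memarrast, O.; and Ziebart, B. 2021. Robust fairness under covariate shift. In \emph{AAAI}. arXiv:2010.05166.
\bibitem[Tops{\o}e(1979)]{topsoe} Tops{\o}e, F. 1979. Information theoretical optimization techniques. \emph{Kybernetika} 15:8--27.
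\bibitem[Wei et~al.(2021)]{wei} Wei, D.; Natesan Ramamurthy, K.; and Calmon, F.~P. 2021. Optimized score transformation for consistent fair classification. \emph{JMLR} 22. arXiv:1906.00066.
\end{thebibliography}}

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{(a) The game at one example.}
Fix an example, and let $p,q$ be the numbers given by Eq.~\eqref{eq:form}. Then $0<p<1$, $bp\le1$, and $b(1-p)\ge-1$, so Eq.~\eqref{eq:factor} gives $0\le q\le1$. Each number is a best reply to the other:
\begin{itemize}[itemsep=2pt]
\item By Eq.~\eqref{eq:deriv}, the function $r\mapsto\ell(r,q)+br$ is strictly convex and has derivative zero at $p$. Hence $p$ is its unique minimizer on $[0,1]$.
\item The function $z\mapsto\ell(p,z)+sz$ is affine, and its slope $s-\log\frac{p}{1-p}$ has the sign of $\sigma(s)-p$. If the slope is positive, then $p=1/b$ and Eq.~\eqref{eq:factor} gives $q=1$. If it is negative, then $p=1+1/b$ and $q=0$. Hence $q$ is a maximizer on $[0,1]$.
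\end{itemize}
Averaging over the sample gives
\begin{equation}\label{eq:saddle}
\Lcal_\tl(p_\tl,q)\;\le\;D(\tl)\;\le\;\Lcal_\tl(p,q_\tl)\qquad\text{for all }p,q\in\Delta,
\end{equation}
with strict inequality on the right unless $p=p_\tl$. Any saddle point $(p,q)$ satisfies $\Lcal_\tl(p,q_\tl)\le\Lcal_\tl(p_\tl,q)$, so $p=p_\tl$. Stationarity in $p$ then gives $q=q_\tl$.

\paragraph{(b) Fairness.}
Fix $\theta$, and first suppose that there is one constraint. The predictor $p_\tl$ is continuous in $\lambda$, including at $0$, because nothing is truncated when $|b|\le1$. As $\lambda\to+\infty$, it tends to $0$ on $\gamma_1$ and to $1$ on $\gamma_0$, so $f(p_\tl)\to-1$. Likewise $f(p_\tl)\to1$ as $\lambda\to-\infty$. Thus $p_\theta:=p_{\theta,\mu}$ is fair for some $\mu$. For equalized odds, each coordinate of $f(p_\tl)$ depends only on the same coordinate of $\lambda$, so we choose the two coordinates of $\mu$ separately.

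Since $f(p_\theta)=0$, Eq.~\eqref{eq:saddle} gives, for every $\lambda$,
\[
D(\tl)\le\Lcal_\tl(p_\theta,q_\tl)=\Lcal_{\theta,\mu}(p_\theta,q_\tl)\le D(\theta,\mu).
\]
The first inequality is strict unless $p_\tl=p_\theta$. This proves (b), with $J(\theta)=D(\theta,\mu)$.

\paragraph{(c) Moment matching.}
The left half of Eq.~\eqref{eq:saddle} at $\lambda=\mu$ gives
\begin{equation}\label{eq:upper}
H(q)+\theta^\top m(q)\le L(p_\theta,q)+\theta^\top m(q)\le J(\theta)\qquad\text{for all }q\in\Delta.
\end{equation}
Letting $q$ range over $\Xi$ shows that $0\le V\le J(\theta)$. The right half of Eq.~\eqref{eq:saddle}, minimized over $p\in\Gamma$, shows that Eq.~\eqref{eq:upper} holds with equality at $q=q_{\theta,\mu}$. Therefore
\begin{equation}\label{eq:J}
J(\theta)=\max_{q\in\Delta}\big\{H(q)+\theta^\top m(q)\big\}.
\end{equation}

Mixing a fair predictor with the constant $\frac12$ keeps it fair. So $H$ is the infimum of the real affine functions $L(p,\cdot)$ over fair $p$ with values in $(0,1)$. It is therefore concave and upper semicontinuous. For each integer $k\ge1$, let $q_k$ maximize $H-\frac k2\|m\|^2$ on $\Delta$, and put $\theta_k=-k\,m(q_k)$. For $q\in\Delta$ and $0<t\le1$, comparing $q_k$ with $q_k+t(q-q_k)$ and using concavity gives
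\[
0\ge t\big(H(q)-H(q_k)\big)+t\,\theta_k^\top\big(m(q)-m(q_k)\big)-\tfrac k2t^2\|m(q)-m(q_k)\|^2 .
\]
Divide by $t$ and let $t\downarrow0$. This shows that $q_k$ attains the maximum in Eq.~\eqref{eq:J} for $\theta_k$, so
\[
0\le J(\theta_k)=H(q_k)-k\|m(q_k)\|^2.
\]
Since $H\le\log2$, we get $m(q_k)\to0$. Pass to a subsequence along which $q_k$ converges to some $q^*$. Then $q^*\in\Xi$, and
\[
V\le\inf_\theta J(\theta)\le\limsup_k H(q_k)\le H(q^*)\le V.
\]
Equality holds throughout, which proves (c).

\paragraph{(d) The optimal strategies.}
Let $p^*$ minimize $L(\cdot,q^*)$ on the compact convex set $\Gamma$. The minimum is $H(q^*)=V$, so the strong convexity in Eq.~\eqref{eq:deriv} gives
\begin{equation}\label{eq:growth}
\tfrac12\,\E[(p-p^*)^2]\le L(p,q^*)-V\qquad\text{for all }p\in\Gamma.
\end{equation}
Taking $p=p_\theta$ and using Eq.~\eqref{eq:upper} gives the stated bound. Hence $p_\theta\to p^*$ along any sequence with $J(\theta)\to V$. In the limit, Eq.~\eqref{eq:upper} gives $L(p^*,q)\le V$ for all $q\in\Xi$, so $p^*$ is optimal. Any optimal $p$ has $L(p,q^*)\le V$, and so equals $p^*$ by Eq.~\eqref{eq:growth}.

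Now let $\theta^*$ minimize $J$. The bound gives $p^*=p_{\theta^*}$, which has values in $(0,1)$. Let $q$ be any optimal approximator. Since $L(p^*,q)\le V=H(q)$, the point $p^*$ minimizes $L(\cdot,q)$ on $\Gamma$. Thus $\E[h\,\partial_r\ell(p^*,q)]=0$ for every real function $h$ with $\E[hc]=0$. By linear algebra, $\partial_r\ell(p^*,q)=-b$, where $b=c^\top\lambda^*$ for some $\lambda^*$. By Eq.~\eqref{eq:deriv}, this means that $q=p^*(1+b(1-p^*))$ and that $p^*$ minimizes $\Lcal_{\theta^*,\lambda^*}(\cdot,q)$ on $\Delta$. Together with Eq.~\eqref{eq:saddle}, this gives
\[
J(\theta^*)=V=\Lcal_{\theta^*,\lambda^*}(p^*,q)\le\Lcal_{\theta^*,\lambda^*}(p_{\theta^*,\lambda^*},q)\le D(\theta^*,\lambda^*).
\]
So $\lambda^*$ is a maximizer. Part~(b) gives $p_{\theta^*,\lambda^*}=p^*$, and therefore $q=q_{\theta^*,\lambda^*}$. \qed

\subsection{Proof of Theorem~\ref{thm:attain}}

Suppose that $q\in\Xi$ and $\delta\le q\le1-\delta$ for some $\delta>0$. By Eq.~\eqref{eq:J}, $J$ depends on $\theta$ only through $s=\theta^\top\psi$, and it is $1$-Lipschitz for the norm $\E|s|$. Substituting $q+\delta\operatorname{sign}(s)$ into Eq.~\eqref{eq:J} gives $J(\theta)\ge\delta\,\E|s|$. Thus $J$ is continuous and coercive on the finite-dimensional space of such functions $s$, and it attains its minimum.

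If $J$ has a minimizer $\theta^*$, then $p^*=p_{\theta^*}$ has values in $(0,1)$. For the converse we use linear programming duality \citep[Section~5.2]{boyd} in the following form: since $\Xi$ is nonempty, for every real affine function $g$ there is a $\theta$ with $\max_\Delta(g+\theta^\top m)=\max_\Xi g$. If $p^*$ has values in $(0,1)$, we may take $g=L(p^*,\cdot)$. Then $H\le g$, so Eq.~\eqref{eq:J} gives $J(\theta)\le\max_\Xi g=V$, and $\theta$ minimizes $J$. \qed

\end{document}
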